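\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\abs}[1]{{\lvert {#1}\rvert}}
\newcommand{\norm}[1]{{\lVert {#1}\rVert}}
\newcommand{\scal}[2]{{\left\langle{{#1},{#2}}\right\rangle}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\by}{\bm{y}}

\begin{document}

\title{\bf A short proof of linear convergence for $\ell^p$-norm regularization with tensor kernels}
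\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Salzo, Suykens and
Rosasco on the linear convergence of their dual algorithm for $\ell^p$-regularized least squares.
We evaluate one identity for the duality gap at three points. Together with a one-dimensional
integral, this replaces the duality theory and the Banach space geometry of the original proof.
The argument covers every $1<p<2$ and gives the explicit constant $C_p=(p-1)/2$, whose order is
optimal. We also correct a stepsize index in the original statement, and show that the correction
is necessary.
\end{abstract}

\section{Introduction}

Regularization with the $\ell^p$-norm, $1<p<2$, favors approximately sparse models, at the price
of losing the scalar product on which kernel methods are built. When the conjugate exponent is an
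even integer, \emph{tensor kernels} take over the role of that scalar product \cite{SS16}.
On this basis, Salzo, Suykens and Rosasco \cite{SSR18} proposed a gradient method with linesearch
for the dual problem. Their main theorem \cite[Theorem~2.3]{SSR18}\footnote{We follow the text and
the numbering of the arXiv version.} states that the primal iterates converge linearly, with an
explicit bound that is valid in infinite dimension too.

The proof in \cite{SSR18}, which is the only one we know of, combines the strong convexity of the
dual objective with three imported results: $(a)$ Fenchel--Rockafellar duality, $(b)$ a lower bound
of Xu--Roach type for Bregman distances \cite{XR91}, and $(c)$ the analysis of linesearch rules for
proximal gradient methods in \cite{Sal17}. Sprung \cite{Spr19} later simplified the proof of $(b)$.
His argument still goes through moduli of convexity and smoothness and their conjugates, and to
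apply it one must know that $\ell^p$ is uniformly convex of power type $2$.

Our contribution is a proof that imports none of these results. It uses only H\"older's inequality
and calculus in $\R^n$. The simplification comes from letting a single completed square do all the
work that links the two problems: it gives strong duality, the representer theorem, the bound on
the iterates, the contraction of the dual error, and the passage from the dual to the primal error.

The individual devices have a history, and we do not claim them as new. Splitting a duality gap
into Fenchel--Young gaps is standard in a posteriori error analysis; see \cite{BK24} and, for
regularized inverse problems, \cite{AC26}. The analysis of dual coordinate ascent in \cite{SZ13}
compares the progress of a dual step with the duality gap. That the dual error dominates a primal
Bregman distance is already in \cite{SSR18}; see also \cite{RB20}. Summing a pointwise convexity
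estimate by H\"older's inequality is classical for the $p$-Laplacian \cite{GM75}, and our pointwise
estimate is a one-dimensional form of a well-known inequality for smooth convex functions
\cite[Theorem~2.1.5]{Nes04}. The descent argument is that of Armijo \cite{Arm66} and Polyak
\cite{Pol63}.

Section~\ref{sec:main} describes the problem and states the theorem, and section~\ref{sec:theory}
presents the two facts on which it rests. Section~\ref{sec:examples} tests the statement on two
examples. The complete proof is in the appendix.

\paragraph{Notation.}
Unless otherwise stated, $1<p<2$ and $q=p/(p-1)>2$, so that $q-1=1/(p-1)$ and $(q-2)/q=(2-p)/p$.
The set $\KK$ is countable, and $\scal{\cdot}{\cdot}$ stands both for the pairing of $\ell^p(\KK)$
with $\ell^q(\KK)$ and for the scalar product of $\R^n$. We set $j(t)=\sign(t)\abs{t}^{q-1}$, an
increasing $C^1$ bijection of $\R$, and $J_q(\bu)=(j(u_k))_{k\in\KK}$ for $\bu\in\ell^q(\KK)$. Thus
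\begin{equation}
\label{eq:J}
\norm{J_q(\bu)}_p^p=\scal{J_q(\bu)}{\bu}=\norm{\bu}_q^q.
\end{equation}

\section{Motivation and main contribution}
\label{sec:main}

We first introduce the primal and dual problems and look at ridge regression, where the idea of
the proof is easiest to see. Then we give the algorithm and the convergence theorem.

\subsection{Regularization in $\ell^p$ and the classical case}

Let $\Phi\colon\mathcal{X}\to\ell^q(\KK)$ be a feature map, let
$(\bm{x}_i,y_i)_{1\le i\le n}$ be points of $\mathcal{X}\times\R$, and let $\gamma>0$. Write
$\Phi_n\bw=(\scal{\bw}{\Phi(\bm{x}_i)})_{1\le i\le n}$ and
$\Phi_n^*\ba=\sum_{i=1}^n\alpha_i\Phi(\bm{x}_i)$. The \emph{primal} and \emph{dual} problems
consist in minimizing, respectively,
\begin{align}
\label{eq:primal}
F(\bw)&=\frac{\gamma}{2}\norm{\Phi_n\bw-\by}_2^2+\frac1p\norm{\bw}_p^p,
&&\bw\in\ell^p(\KK),\\
\label{eq:dual}
\Lambda(\ba)&=\frac1q\norm{\Phi_n^*\ba}_q^q+\frac{1}{2\gamma}\norm{\ba}_2^2-\scal{\by}{\ba},
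&&\ba\in\R^n.
\end{align}
We do not assume any relation between the two. To each $\ba$ we attach the primal point
\begin{equation*}
\bw(\ba)=J_q(\Phi_n^*\ba).
\end{equation*}
If $q$ is an even integer, then $\norm{\Phi_n^*\ba}_q^q$ is a polynomial in $\ba$ whose coefficients
are given by the tensor kernel at the training points. This matters for computing $\Lambda$, but
not for the convergence analysis.

In the classical case $p=q=2$, the duality gap is a sum of two squares,
\begin{equation}
\label{eq:ridge}
F(\bw)+\Lambda(\ba)=\frac12\norm{\bw-\bw(\ba)}_2^2
+\frac\gamma2\norm{\Phi_n\bw-\by+\gamma^{-1}\ba}_2^2.
\end{equation}
When $\bw$ is the primal solution, the first square measures the error of $\bw(\ba)$. When
$\bw=\bw(\ba)$, the second is $(\gamma/2)\norm{\nabla\Lambda(\ba)}_2^2$, which measures the progress
of a gradient step. So \eqref{eq:ridge} contains both halves of a convergence proof. We will see
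that for $p<2$ only the first square has to be replaced.

\subsection{The dual algorithm}

The method of \cite[Algorithm~2.1]{SSR18}, written for a general exponent, is the following.

\begin{algorithm}
\label{algo}
Fix $\ba_0\in\R^n$, $\delta,\theta\in\left]0,1\right[$ and
$0<\bar\lambda<\gamma/(2(1-\delta))$. For $m=0,1,\dots$, let $\lambda_m$ be the first number
$\lambda$ among $\bar\lambda,\theta\bar\lambda,\theta^2\bar\lambda,\dots$ that passes the test
\begin{equation}
\label{eq:test}
\Lambda(\ba_m)-\Lambda\big(\ba_m-\lambda\nabla\Lambda(\ba_m)\big)
\ge\lambda(1-\delta)\norm{\nabla\Lambda(\ba_m)}_2^2,
\end{equation}
and set $\ba_{m+1}=\ba_m-\lambda_m\nabla\Lambda(\ba_m)$.
\end{algorithm}

\begin{theorem}
\label{thm:main}
The function $F$ has a unique minimizer $\bar{\bw}$, Algorithm~\ref{algo} is well defined, and
$\lambda_*:=\inf_m\lambda_m>0$. Moreover, with $\bw_m=\bw(\ba_m)$ and $C_p=(p-1)/2$, we have for
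every $m\in\N$
\begin{multline}
\label{eq:rate}
\norm{\bw_m-\bar{\bw}}_p^2\le
\frac{\big[2q\big(\Lambda(\ba_0)+(\gamma/2)\norm{\by}_2^2\big)\big]^{\frac{2-p}{p}}}{C_p}\\
\times\prod_{l=0}^{m-1}\Big(1-\frac2\gamma\lambda_l(1-\delta)\Big)
\cdot\big(\Lambda(\ba_0)-\min\Lambda\big).
\end{multline}
The product is at most $\rho^m$, where $\rho=1-(2/\gamma)\lambda_*(1-\delta)\in\left]0,1\right[$.
Hence $\bw_m\to\bar{\bw}$ linearly in $\ell^p(\KK)$.
\end{theorem}

\begin{remark}
The bound in \cite[Theorem~2.3]{SSR18} has the larger number $2^pq$ in place of $2q$, and an
unspecified constant $C_p>0$ that tends to zero as $p\to1$. It is stated for even $q$ and extended
to the other exponents in \cite[Remark~2.5]{SSR18}. Theorem~\ref{thm:main} covers both cases.
\end{remark}

\begin{remark}
We have corrected two slips in the statement of \cite{SSR18}. First, the primal problem to which it
refers is displayed with $\gamma$ in front of the squared residuals, whereas the dual problem, the
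algorithm and the proof all correspond to $\gamma/2$, as in \eqref{eq:primal}. Second, the product
in \eqref{eq:rate} is printed as
\begin{equation}
\label{eq:printed}
\Big(1-\frac2\gamma\lambda_m(1-\delta)\Big)^m.
\end{equation}
The recursion proved in \cite{SSR18} yields exactly our product. The form \eqref{eq:printed}
follows from \eqref{eq:rate} whenever $\lambda_m\le\lambda_l$ for all $l<m$, and it always holds
with $\lambda_*$ in place of $\lambda_m$. Read literally, however, it is false for every choice of
$C_p$, as Example~\ref{ex:index} shows.
\end{remark}

\section{Main elements of the analysis}
\label{sec:theory}

The substitute for the first square in \eqref{eq:ridge} is the gap in Young's inequality,
\begin{equation*}
Y(\bw,\bu)=\frac1p\norm{\bw}_p^p+\frac1q\norm{\bu}_q^q-\scal{\bw}{\bu},
\qquad\bw\in\ell^p(\KK),\ \bu\in\ell^q(\KK).
\end{equation*}
Indeed, expanding the square below and using $\scal{\Phi_n\bw}{\ba}=\scal{\bw}{\Phi_n^*\ba}$, we
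find that, for all $\bw$ and $\ba$,
\begin{equation}
\label{eq:gap}
\boxed{\;F(\bw)+\Lambda(\ba)=Y(\bw,\Phi_n^*\ba)
+\frac\gamma2\norm{\Phi_n\bw-\by+\gamma^{-1}\ba}_2^2.\;}
\end{equation}
By \eqref{eq:J}, $Y(\bw,\bu)$ vanishes at $\bw=J_q(\bu)$. The first fact we need is that it controls
the squared distance from that point.

\begin{proposition}
\label{prop:young}
For all $\bw\in\ell^p(\KK)$ and $\bu\in\ell^q(\KK)$, we have $Y(\bw,\bu)\ge0$ and
\begin{equation*}
\norm{J_q(\bu)-\bw}_p^2\le\frac{2}{p-1}
\big(\norm{\bw}_p^p+\norm{\bu}_q^q\big)^{\frac{2-p}{p}}\,Y(\bw,\bu).
\end{equation*}
\end{proposition}

The second fact records what \eqref{eq:gap} says at the three points $\bw=\bw(\ba)$,
$\bw=\bar{\bw}$ and $\bw=0$.

\begin{proposition}
\label{prop:gap}
The function $\Lambda$ is of class $C^2$ and has compact sublevel sets. If $\bar{\ba}$ minimizes
$\Lambda$, then $\bar{\bw}=\bw(\bar{\ba})$ is the unique minimizer of $F$ and, for every
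$\ba\in\R^n$,
\begin{align}
\label{eq:A}
\Lambda(\ba)-\min\Lambda&\le(\gamma/2)\norm{\nabla\Lambda(\ba)}_2^2,\\
\label{eq:B}
Y(\bar{\bw},\Phi_n^*\ba)&\le\Lambda(\ba)-\min\Lambda,\\
\label{eq:C}
\norm{\Phi_n^*\ba}_q^q&\le q\big(\Lambda(\ba)+(\gamma/2)\norm{\by}_2^2\big).
\end{align}
\end{proposition}

Each inequality accounts for one part of \eqref{eq:rate}. With the test \eqref{eq:test},
inequality \eqref{eq:A} makes the dual error contract. With Proposition~\ref{prop:young},
inequality \eqref{eq:B} transfers the contraction to the primal iterates, and \eqref{eq:C} bounds
the factor lost in the transfer.

\section{Examples}
\label{sec:examples}

The two examples below concern the form of the statement and are not used in the proof. In both,
$n=1$, $\KK$ has one element and $\Phi(\bm{x}_1)=1$, so that all vectors are scalars.

\begin{example}[The product cannot be replaced by \eqref{eq:printed}]
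\label{ex:index}
Take $q=4$, $y=0$, $\gamma=1$, $\delta=\theta=\alpha_0=1/2$ and $\bar\lambda=1-\varepsilon$, with
$0<\varepsilon\le6^{-6}$. Then $\Lambda(\alpha)=\alpha^4/4+\alpha^2/2$, $w_m=\alpha_m^3$ and
$\bar w=0$.

Suppose that $0<\alpha_m\le1/2$. The trial points lie in $[-\alpha_m,\alpha_m]$, where
$\Lambda''\le1+3\alpha_m^2$. By Taylor's formula, $\lambda$ passes the test \eqref{eq:test} if
$\lambda(1+3\alpha_m^2)\le1$. So $\bar\lambda/2$ always passes, and $\bar\lambda$ passes if
$3\alpha_m^2\le\varepsilon$. A step of size $\bar\lambda/2$ multiplies $\alpha_m$ by
$1-\bar\lambda(1+\alpha_m^2)/2\in[3/8,5/8]$. At $m=0$ the value $\bar\lambda$ fails, because
$\Lambda\ge0$ and
$\Lambda(\alpha_0)=18/128<25\bar\lambda/128=\bar\lambda\Lambda'(\alpha_0)^2/2$.

Therefore there is a first index $m$ with $\lambda_m=\bar\lambda$, and it satisfies $m\ge1$ and
$\alpha_m\ge\frac12(3/8)^m\ge6^{-m}$. At this index \eqref{eq:printed} equals $\varepsilon^m$, so
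the printed bound would give $6^{-6m}\le w_m^2\le A\varepsilon^m$, with $A$ independent of
$\varepsilon$. Then $1\le A(6^6\varepsilon)^m\le 6^6A\varepsilon$, which is false for small
$\varepsilon$.
\end{example}

\begin{example}[The order of $C_p$ is optimal]
Take $\gamma=p-1$ and $y=q$. Then $\bar\alpha=\bar w=1$, $j'(1)=q-1$, $\Lambda''(1)=2(q-1)$ and
$q(\Lambda(1)+\gamma y^2/2)=1+p/2$. As $\alpha_0\to1$, the ratio
$\abs{w_0-\bar w}^2/(\Lambda(\alpha_0)-\min\Lambda)$ tends to $q-1$. So any constant for which the
bound holds at $m=0$, even with $2^pq$ in place of $2q$, satisfies
\begin{equation*}
C_p\le(p-1)\big[2^p(1+p/2)\big]^{\frac{2-p}{p}}\le4(p-1).
\end{equation*}
\end{example}

\section{Conclusions}

We proved the main theorem of \cite{SSR18}, with its stepsize index corrected, in the way one would
treat ridge regression. The duality gap is the sum of a square and a Young gap, and the latter
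bounds a squared distance on bounded sets. The proof is the same in finite and infinite dimension,
and it determines $C_p$ up to an absolute factor. It relies on the least squares loss, which is the
setting of that theorem. We have not considered the proximal algorithm for other losses of
\cite[Theorem~3.6]{SSR18}.

\newpage
\appendix
\section{Appendix}

Here we prove the two propositions and the theorem. No result from the references is used.

\subsection{The Young gap and the duality gap}

\begin{proof}[Proof of Proposition~\ref{prop:young}]
Fix $k\in\KK$ and write $w_k=j(v_k)$, so that $\abs{v_k}^q=w_kv_k=\abs{w_k}^p$. The $k$-th term of
$Y(\bw,\bu)$ is then
\begin{equation*}
Y_k=\frac1p\abs{w_k}^p+\frac1q\abs{u_k}^q-w_ku_k=\int_{v_k}^{u_k}\big(j(t)-w_k\big)\,dt.
\end{equation*}
Set $M_k=\abs{w_k}^p+\abs{u_k}^q$. For $t$ between $v_k$ and $u_k$, the integrand has the sign of
$u_k-v_k$, and $\abs{t}^q\le M_k$, so that
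$0\le j'(t)=(q-1)\abs{t}^{q-2}\le M_k^{(2-p)/p}/(p-1)$. Hence $Y_k\ge0$ and
\begin{equation*}
\big(j(u_k)-w_k\big)^2=2\int_{v_k}^{u_k}\big(j(t)-w_k\big)j'(t)\,dt
\le\frac{2}{p-1}M_k^{\frac{2-p}{p}}\,Y_k.
\end{equation*}
Raise this to the power $p/2$ and sum over $k$. H\"older's inequality with exponents $2/(2-p)$ and
$2/p$ gives
\begin{equation*}
\norm{J_q(\bu)-\bw}_p^p\le\Big(\frac{2}{p-1}\Big)^{\frac p2}
\Big(\sum_kM_k\Big)^{\frac{2-p}{2}}\Big(\sum_kY_k\Big)^{\frac p2},
\end{equation*}
which is the claimed inequality raised to the power $p/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
For even $q$, $\Lambda$ is a polynomial. In general,
$\norm{\Phi_n^*\ba}_q^q=\sum_k\abs{\scal{\bm{b}_k}{\ba}}^q$, where
$\bm{b}_k=(\Phi(\bm{x}_i)_k)_{1\le i\le n}$ and $\sum_k\norm{\bm{b}_k}_2^q<\infty$. On a bounded
set, the $k$-th term and its first two derivatives are $O(\norm{\bm{b}_k}_2^q)$, so we may
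differentiate twice term by term. Thus $\Lambda$ is $C^2$ and
\begin{equation*}
\nabla\Lambda(\ba)=\Phi_n\bw(\ba)-\by+\gamma^{-1}\ba.
\end{equation*}
Its sublevel sets are compact, since $\Lambda(\ba)\ge\norm{\ba}_2^2/(2\gamma)-\scal{\by}{\ba}$. In
particular, it has a minimizer $\bar{\ba}$.

At $\bw=\bw(\ba)$, identity \eqref{eq:gap} reads
\begin{equation}
\label{eq:gapgrad}
F(\bw(\ba))+\Lambda(\ba)=\frac\gamma2\norm{\nabla\Lambda(\ba)}_2^2.
\end{equation}
Since $\nabla\Lambda(\bar{\ba})=0$, we get $F(\bar{\bw})=-\min\Lambda$. Then \eqref{eq:gap} gives
$F(\bw)-F(\bar{\bw})\ge Y(\bw,\Phi_n^*\bar{\ba})$, which is positive for $\bw\ne\bar{\bw}$ by
Proposition~\ref{prop:young}. So $\bar{\bw}$ is the unique minimizer of $F$. Now \eqref{eq:A}
follows from \eqref{eq:gapgrad}, because $F(\bw(\ba))\ge-\min\Lambda$. Finally, \eqref{eq:B} and
\eqref{eq:C} are \eqref{eq:gap} at $\bw=\bar{\bw}$ and at $\bw=0$, with the square dropped.
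\end{proof}

\subsection{Convergence of the dual algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $S=\{\ba:\Lambda(\ba)\le\Lambda(\ba_0)\}$ is compact, and hence so is
$\{\ba-\lambda\nabla\Lambda(\ba):\ba\in S,\ 0\le\lambda\le\bar\lambda\}$. Let $L>0$ bound the
operator norm of $\nabla^2\Lambda$ on the latter set. By Taylor's formula, for $\ba\in S$ and
$0\le\lambda\le\bar\lambda$,
\begin{equation*}
\Lambda(\ba)-\Lambda\big(\ba-\lambda\nabla\Lambda(\ba)\big)
\ge\lambda(1-\lambda L/2)\norm{\nabla\Lambda(\ba)}_2^2.
\end{equation*}
So, if $\ba_m\in S$, every trial value $\lambda\le2\delta/L$ passes the test \eqref{eq:test}. The
linesearch therefore stops with $\lambda_m\ge\min\{\bar\lambda,2\theta\delta/L\}$, and
$\ba_{m+1}\in S$. By induction this holds for all $m$, and $\lambda_*>0$.

Set $\Delta_m=\Lambda(\ba_m)-\min\Lambda$. By \eqref{eq:test} and \eqref{eq:A},
\begin{equation}
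\label{eq:contract}
\Delta_{m+1}\le\Big(1-\frac2\gamma\lambda_m(1-\delta)\Big)\Delta_m,
\end{equation}
and the factor lies in $\left]0,\rho\right]$ because
$\lambda_*\le\lambda_m<\gamma/(2(1-\delta))$.

Since $\ba_m$ and $\bar{\ba}$ belong to $S$, \eqref{eq:C} shows that $\norm{\Phi_n^*\ba_m}_q^q$ and
$\norm{\bar{\bw}}_p^p=\norm{\Phi_n^*\bar{\ba}}_q^q$ are both at most
$q(\Lambda(\ba_0)+(\gamma/2)\norm{\by}_2^2)$. Proposition~\ref{prop:young}, applied to $\bar{\bw}$
and $\Phi_n^*\ba_m$, and \eqref{eq:B} now give
\begin{equation*}
\norm{\bw_m-\bar{\bw}}_p^2\le\frac{2}{p-1}
\big[2q\big(\Lambda(\ba_0)+(\gamma/2)\norm{\by}_2^2\big)\big]^{\frac{2-p}{p}}\Delta_m.
\end{equation*}
Iterating \eqref{eq:contract}, we obtain \eqref{eq:rate}.
\end{proof}

\end{document}
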